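# Policy-Conditioned Robust Markov Decision Processes Are Exactly Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a robust Markov decision process be solved efficiently when its uncertainty set couples all states through the statistics of a data-collecting policy? Tirinzoni, Chen, Petrik, and Ziebart introduced these policy-conditioned sets and approached them by discretizing a continuous belief state, without an error bound. We show that the problem is a single linear program. For polynomially bounded integer rewards, the program has polynomial size and yields an exact saddle point among all history-dependent policies and dynamics, for any number of features and without a coverage assumption. For arbitrary rewards, and for intersections with rectangular sets, it yields a fully polynomial additive approximation scheme. In contrast, exactly evaluating one given Markovian policy over the same sets is PSPACE-hard. We also classify the proposed extension to several reference policies. Two references make the problem PSPACE-hard. Slack in the constraints restores tractability for any fixed number of references, but not for an unbounded number.

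## 1 Introduction

Robust control seeks a policy that performs well under every model consistent with the available data. Rectangular uncertainty sets make this tractable by treating states separately [2, 3, 4], so evidence about one state says nothing about another. Sets that couple states can transfer such evidence, but they generally lead to intractable problems [4, 5].

Tirinzoni et al. [1] proposed a way around this conflict. Their uncertainty set contains all dynamics, Markovian or not, under which a reference policy reproduces observed feature expectations. The set is convex, but its dimension is exponential in the horizon. It remained unknown whether the resulting control problem can be solved efficiently. They also left the case of several reference policies open.

We answer both questions, with three main results.

1. *Exact solution.* With one reference policy and polynomially bounded integer rewards, an optimal policy and worst-case dynamics are computable in polynomial time. Each remembers only one small integer.
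2. *Optimization is easier than evaluation.* In the same class, computing the worst-case return of a given Markovian policy is PSPACE-hard.
3. *The limits of tractability.* Unless P = PSPACE, exact solvability ends at two references, and approximate solvability ends when the number of references is part of the input.

The key step is to track the return that nature still concedes to the controller, in place of nature's belief about which policy is running. We prove that this quantity can be kept integral without loss, although expected returns are not integers.

Section 2 reviews the problem and related methods. Section 3 presents the linear program and the optimal policy. Section 4 treats evaluation and multiple references, and Section 5 concludes.

## 2 Background and Related Work

### 2.1 Robust control

Consider finite state and action sets $\mathcal S$ and $\mathcal A$, a horizon $T$, an initial distribution $p_1$, and rewards $R(s,a,s')\in[0,M]$, where $M$ is a positive integer. Policies $\pi(a_t\mid \mathbf s_{1:t},\mathbf a_{1:t-1})$ and dynamics $\tau(s_{t+1}\mid \mathbf s_{1:t},\mathbf a_{1:t})$ may be randomized and history-dependent. For features $\phi(s,a,s')\in\mathbb R^d$, write

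$$\rho(\pi,\tau)=\mathbb E_{\pi,\tau}\sum_{t=1}^{T-1}R(S_t,A_t,S_{t+1}),\qquad 
\kappa(\pi,\tau)=\mathbb E_{\pi,\tau}\sum_{t=1}^{T-1}\phi(S_t,A_t,S_{t+1}).$$

**Definition 1.** *Let $\tilde\pi$ be a Markovian reference policy, $\mathcal C\subseteq\mathbb R^d$ a polyhedron, and $\mathcal P_{s,a}\subseteq\Delta_{\mathcal S}$ nonempty polytopes. Dynamics are admissible if $\tau(\cdot\mid\mathbf s_{1:t},\mathbf a_{1:t})\in\mathcal P_{s_t,a_t}$ at every history. The policy-conditioned robust control problem is*

$$\max_\pi\min_{\tau\in\Xi}\rho(\pi,\tau),\qquad \Xi=\{\tau\text{ admissible}:\kappa(\tilde\pi,\tau)\in\mathcal C\}.\tag{1}$$

*An instance is integral if its rewards are integers and each $\mathcal P_{s,a}$ consists of all distributions on some set of allowed successors.*

All data are rational and $T$ is given in unary. Polyhedra are given by linear inequalities, possibly with auxiliary variables. Time-dependent data can be encoded in the state.

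The process formulation of [1] takes $\mathcal P_{s,a}=\Delta_{\mathcal S}$, and takes $\mathcal C$ to be the empirical mean $\{\hat\kappa\}$ or a ball around it, such as an $\ell_1$ ball. It is thus integral whenever its rewards are integers. We omit its optional entropy penalty. Other choices of $\mathcal P_{s,a}$ intersect the moment constraints with a rectangular set.

The dynamic program of [1] tracks a belief determined by the likelihood ratio of $\pi$ to $\tilde\pi$, and it returns deterministic policies. Such policies cannot solve (1) in general. In Appendix B, all of them guarantee 0 while the optimum is nearly the largest possible return.

Most other work assumes Markovian dynamics. For $s,a$-rectangular polytopes, linear programming formulations [6] and exact polynomial algorithms [5] are now known. For general non-rectangular polytopes, evaluation is NP-hard [4] and discounted policy existence is undecidable [5]. Positive results rely on a small summary of nature's past choices [7], independent factors [8], or $L_p$ geometry [9]. Grand-Clément, Si, and Wang [10] study which sets are compatible with Bellman recursions on the original states. None of these results covers (1).

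### 2.2 Promised values and multiple models

Using a promised continuation value as a state variable is a classical idea from dynamic contracting [11]. Phelan and Townsend [12] approximate contracts by linear programs over lotteries on a grid of promises. The duality between beliefs and payoffs is likewise classical in games with incomplete information [13]. We borrow these ideas. What is new here is that an integer grid is *exact* for (1), and that it determines a finite-memory optimal policy for the opposing player.

Zhang, Cheng, and Conitzer [14] compute exact commitment equilibria in turn-taking games. There, deviations never occur and can be punished at no cost. In (1), the reference policy may take every action, so punishments affect the constrained moments.

Nature's problem against several fixed policies is a multi-model MDP. These are PSPACE-hard with many models [15], by a one-model-per-clause construction going back to [16]. Raskin and Sankur [17] prove NP-hardness with two models by encoding products in probabilities. Our lower bounds adapt both devices.

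## 3 Robust Control with Integer Promises

### 3.1 Reformulation as a Linear Program

A *promise* is an integer upper bound on the expected return that any policy can still collect. Define $u_T=0$ and

$$u_t(s)=\Big\lceil\max_a\min_{p\in\mathcal P_{s,a}}\mathbb E_{s'\sim p}\big[R(s,a,s')+u_{t+1}(s')\big]\Big\rceil.\tag{2}$$

The available promises are $Y_t(s)=\{u_t(s),\dots,M(T-t)\}$. This set is nonempty by induction.

**Definition 2.** *For real $z$, let $\mathcal D_t(s,a,z)$ be the set of distributions $\nu$ on pairs $(s',y')$ with $y'\in Y_{t+1}(s')$ such that the $s'$-marginal of $\nu$ lies in $\mathcal P_{s,a}$ and*

$$\mathbb E_\nu[R(s,a,s')+y']\le z.$$

By (2), this polytope is nonempty whenever $z\ge u_t(s)$.

Our program has variables $m_t(s,y)\ge0$ and $x_t(s,y,a,s',y')\ge0$. The first is the probability of a state and promise under $\tilde\pi$. The second describes nature's response to each action.

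$$
\begin{aligned}
\text{minimize}\quad&\sum_{s,y}y\,m_1(s,y)\\
\text{subject to}\quad&\sum_y m_1(s,y)=p_1(s),\\
&x_t(s,y,a,\cdot,\cdot)\in m_t(s,y)\,\mathcal D_t(s,a,y),\\
&m_{t+1}(s',y')=\sum_{s,y,a}\tilde\pi(a|s)\,x_t(s,y,a,s',y'),\\
&\kappa(x):=\sum_{t,s,y,a,s',y'}\tilde\pi(a|s)\,x_t(s,y,a,s',y')\,\phi(s,a,s')\in\mathcal C.
\end{aligned}\tag{3}
$$

The second constraint is linear: multiply the constant terms in the description of $\mathcal D_t(s,a,y)$ by $m_t(s,y)$. Apart from auxiliary variables, the program has $O(|\mathcal S|^2|\mathcal A|M^2T^3)$ variables.

Throughout, set $\eta=0$ for integral instances and $\eta=1$ otherwise.

**Theorem 1.** *Program (3) is feasible if and only if $\Xi\neq\emptyset$. In that case, let $v^*$ be its value. In time polynomial in the input length and $M$, one can compute $v^*$, a policy $\pi^*$, and dynamics $\tau^*\in\Xi$ such that*

$$v^*-\eta(T-1)\;\le\;\min_{\tau\in\Xi}\rho(\pi^*,\tau)\;\le\;\max_\pi\rho(\pi,\tau^*)\;\le\;v^*.$$

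*Each of $\pi^*$ and $\tau^*$ uses at most $M(T-1)+2$ memory values besides the current time and state. For integral instances, $v^*$ is therefore the value of (1), and $(\pi^*,\tau^*)$ is an exact saddle point.*

Proofs are collected in Appendix A. The theorem allows arbitrarily many features and arbitrarily small or zero reference probabilities. It needs no strict feasibility condition.

### 3.2 Recovering the Optimal Policy

Let $\omega$ be an optimal multiplier for the moment constraint of (3), and put $c=\omega\cdot\phi$. Starting from $W_T(s,0)=0$, define

$$
\begin{aligned}
G_t(s,a,z)&=\min_{\nu\in\mathcal D_t(s,a,z)}\mathbb E_\nu\big[c(s,a,s')+W_{t+1}(s',y')\big],\\
W_t(s,y)&=\sum_a\tilde\pi(a|s)\,G_t(s,a,y),
\end{aligned}\tag{4}
$$

where an empty minimum is $+\infty$. Thus $W_t(s,y)$ is the least expected cost, under the reference policy, at which nature can keep promise $y$. For $j\in Y_t(s)$, define the savings from conceding one more unit:

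$$g_t(s,a,j)=G_t(s,a,j)-G_t(s,a,j+1),\qquad \ell_t(s,j)=\sum_a\tilde\pi(a|s)\,g_t(s,a,j).\tag{5}$$

As the value of a parametric linear program, $G_t(s,a,\cdot)$ is convex and nonincreasing. It is constant from $M(T-t)$ onward. Hence both savings are nonnegative, nonincreasing in $j$, and zero at $j=M(T-t)$.

The policy remembers a *mode*, which is either an integer $j\in Y_t(s)$ or a fallback symbol $\bot$.

---

**Algorithm 1** The policy $\pi[t,s,\ell]$, started at time $t<T$ in state $s$ with weight $\ell\ge0$

Write $u=u_t(s)$ and $\ell_j=\ell_t(s,j)$.

1. Draw a mode.
   - If $\ell=0$, take mode $M(T-t)$.
   - If $\ell>\ell_u$, take mode $u$ with probability $\ell_u/\ell$, and $\bot$ otherwise.
   - If $0<\ell\le\ell_u$, write $\ell=\alpha\ell_j+(1-\alpha)\ell_{j+1}$ with $j,j+1\in Y_t(s)$ and $\alpha\in[0,1]$. Take mode $j$ with probability $\alpha\ell_j/\ell$, and $j+1$ otherwise.
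2. In mode $\bot$, play maximizing actions of (2) until the horizon.
3. In mode $j$, play $a$ with probability $\tilde\pi(a|s)\,g_t(s,a,j)/\ell_j$, or arbitrarily if $\ell_j=0$. Observe $s'$ and continue with $\pi[t+1,s',g_t(s,a,j)]$.

---

The policy of Theorem 1 is $\pi^*=\pi[1,s_1,1]$. It reweights each reference action by nature's marginal cost of limiting the return after that action. The weight $\ell$ plays the role of the odds of the belief state in [1], and the numbers $\ell_t(s,j)$ supply a finite grid for it.

### 3.3 General Rewards and Performance Guarantees

The error in Theorem 1 is independent of the reward scale, so rescaling makes it arbitrarily small.

**Corollary 1.** *For every instance with $\Xi\ne\emptyset$ and every $\varepsilon>0$, an $\varepsilon$-optimal policy for (1) is computable in time polynomial in the input length, $M$, and $1/\varepsilon$. The moment constraints are not relaxed. This statement, and exact solvability for integral instances, also hold for the objective $\rho(\pi,\tau)-\rho(\tilde\pi,\tau)$.*

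The latter objective is robust baseline regret, which is NP-hard for stationary dynamics in rectangular sets [18]. Corollary 1 gives an approximation scheme for its history-dependent counterpart.

These solutions also certify performance from data. Suppose $\|\phi\|_\infty\le1$ and $\hat\kappa$ averages $N$ independent reference trajectories from admissible true dynamics. Let $\mathcal C$ be the $\ell_\infty$ ball of radius $T\sqrt{2\ln(2d/\delta)/N}$ around $\hat\kappa$. By Hoeffding's inequality, the true dynamics lie in $\Xi$ with probability at least $1-\delta$. On that event $\pi^*$ earns at least $v^*-\eta(T-1)$, even if the Markov assumption fails.

## 4 The Boundary of Tractability

Every hard instance below has a nonempty uncertainty set and can be taken to have $\mathcal P_{s,a}=\Delta_{\mathcal S}$, as in [1]. Hardness of finding a policy already applies to finding its first action distribution.

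### 4.1 One Reference Policy

**Theorem 2.** *Consider integral instances with one reference policy, two features, and equality constraints.*

*(a) Given a Markovian policy $\pi$ and a rational $\theta$, deciding whether $\min_{\tau\in\Xi}\rho(\pi,\tau)\le\theta$ is PSPACE-hard, even for rewards in $\{0,1\}$.*

*(b) If rewards are encoded in binary, computing the value of (1) exactly is #P-hard under Turing reductions.*

Theorem 1 optimizes over the instances of part (a) in polynomial time. A given policy can generate exponentially many relevant likelihood ratios, whereas an optimal one needs only the weights in (5). Part (b) shows that the dependence on $M$ in Theorem 1 cannot become polynomial in $\log M$ unless FP = #P.

### 4.2 Several Reference Policies

For Markovian references $\tilde\pi_1,\dots,\tilde\pi_K$ and features with $\|\phi\|_\infty\le1$, let

$$\Xi_\beta=\{\tau\text{ admissible}:\|\kappa(\tilde\pi_k,\tau)-\hat\kappa_k\|_\infty\le\beta\text{ for all }k\}.$$

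**Definition 3.** *Given $\beta$ with $\Xi_\beta\neq\emptyset$, a policy $\pi$ is an $\varepsilon$-slack solution if*

$$\min_{\tau\in\Xi_\beta}\rho(\pi,\tau)\ge\max_{\pi'}\min_{\tau\in\Xi_{\beta+\varepsilon}}\rho(\pi',\tau)-\varepsilon.$$

**Theorem 3.**

*(a) For $K=2$ and rewards in $\{0,1,2\}$, finding a policy within $1/3$ of the robust optimum over $\Xi_0$ is PSPACE-hard.*

*(b) For each fixed $K$, an $\varepsilon$-slack solution is computable in time polynomial in the input length, $M$, and $1/\varepsilon$.*

*(c) There is an absolute constant $\varepsilon>0$ for which finding an $\varepsilon$-slack solution is PSPACE-hard when $K$ is part of the input, even with one feature and rewards in $\{0,1,2\}$.*

Tirinzoni et al. suggested compressing beliefs to accommodate many references. By part (c), no such method can be both efficient and accurate on all instances unless P = PSPACE.

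## 5 Conclusion & Future Work

Policy-conditioned uncertainty sets couple all states and time steps, yet robust control over them reduces to one linear program. Integer promises make this reduction exact, and differences of the dual costs give the optimal policy. Exact tractability fails for the evaluation of a given policy and for a second reference policy.

Our optimality statements concern history-dependent dynamics. If the true process is known to be Markovian, the guarantees remain valid but may be conservative. It would be useful to find further consequences of the Markov property that can be added to (3) without losing tractability.

# A Proofs

## A.1 Proof of Theorem 1

We first construct nature's dynamics and then establish the controller's guarantee.

**Lemma 1.** *If $\Xi\ne\emptyset$, then (3) is feasible. Conversely, every feasible $(m,x)$ with objective $v$ defines dynamics $\tau\in\Xi$ with $\max_\pi\rho(\pi,\tau)\le v$.*

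*Proof.* Take $\tau\in\Xi$ and use only the largest promises $\bar y_t=M(T-t)$. Set $m_t(s,\bar y_t)=\Pr_{\tilde\pi,\tau}(S_t=s)$ and

$$x_t(s,\bar y_t,a,s',\bar y_{t+1})=\sum_{h}\Pr\nolimits_{\tilde\pi,\tau}(h)\,\tau(s'\mid h,a),$$

where $h$ ranges over histories ending in $s$ at time $t$. The second constraint holds because $\mathcal P_{s,a}$ is convex and $R+\bar y_{t+1}\le\bar y_t$. Since $\tilde\pi$ is Markovian, $\tilde\pi(a|s)x_t(s,\bar y_t,a,s',\bar y_{t+1})$ is the probability of $(s,a,s')$ at time $t$. This gives the remaining constraints.

Conversely, take a feasible $(m,x)$. Nature keeps a hidden promise $y_t$, with $(S_1,y_1)\sim m_1$. After action $a$ at $(s,y)$, it draws $(s',y')$ from $x_t(s,y,a,\cdot,\cdot)/m_t(s,y)$. If $m_t(s,y)=0$, it uses any element of $\mathcal D_t(s,a,y)$.

The conditional law of $y_t$ given the observed history does not depend on the policy, whose probabilities cancel in Bayes' rule. Averaging over this law defines dynamics $\tau$, which are admissible by convexity. At histories that no policy can reach, choose any admissible transition.

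Under $\tilde\pi$, the pair $(S_t,y_t)$ has law $m_t$ by induction. Thus $\kappa(\tilde\pi,\tau)=\kappa(x)\in\mathcal C$. Under any policy, Definition 2 makes $y_t+\sum_{i<t}R(S_i,A_i,S_{i+1})$ a supermartingale. Since $y_T=0$, the expected return is at most $\mathbb E[y_1]=v$. $\square$

For the next lemma, the cost $c$ in (4) may be arbitrary. Put

$$V_t(s,\ell)=\min_{y\in Y_t(s)}\{\ell y+W_t(s,y)\}.$$

For a process started at $(t,s)$, let $\bar\rho_t(\pi,\tau)$ be its expected remaining reward plus $\eta(T-t)$. Let $C_t(\tau)$ be its expected remaining cost under $\tilde\pi$. A policy with private random modes is equivalent to a history-dependent policy, obtained by conditioning on the observed history. Its return is linear in the lottery over modes.

**Lemma 2.** *For all $t$, $s$, $\ell\ge0$, and admissible $\tau$ started at $(t,s)$,*

$$\ell\,\bar\rho_t(\pi[t,s,\ell],\tau)+C_t(\tau)\ge V_t(s,\ell).\tag{6}$$

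*Proof.* Both sides vanish at $t=T$. Assume the claim at $t+1$, fix $s$ and $\tau$, and use the abbreviations of Algorithm 1.

**Step 1: a secant inequality.** Fix $a$ and $j\in Y_t(s)$, and write $G=G_t(s,a,\cdot)$ and $g=g_t(s,a,j)$. A convex function lies above the extension of its secant over $[j,j+1]$ outside that interval. Therefore

$$G(z)+gz\ge G(j)+gj\qquad\text{for all }z\notin(j,j+1).\tag{7}$$

In particular, (7) holds at every integer. For $z\in(j,j+1)$, monotonicity gives

$$G(z)+gz\ge G(j+1)+gj=G(j)+gj-g.\tag{8}$$

We claim that every $p\in\mathcal P_{s,a}$ satisfies

$$\eta g+\mathbb E_{s'\sim p}\big[gR(s,a,s')+c(s,a,s')+V_{t+1}(s',g)\big]\ge G(j)+gj.\tag{9}$$

Let $y'(s')$ attain $V_{t+1}(s',g)$, and set $z(s')=R(s,a,s')+y'(s')$. The bracket in (9) equals

$$g\,z(s')+c(s,a,s')+W_{t+1}(s',y'(s')).$$

Suppose the instance is integral. For each $s'$ in the support of $p$, the point mass at $(s',y'(s'))$ belongs to $\mathcal D_t(s,a,z(s'))$. The bracket is therefore at least $g\,z(s')+G(z(s'))$. Since $z(s')$ is an integer, (7) proves (9) with $\eta=0$.

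In general, put $z=\mathbb E_p[z(s')]$. The law of $(s',y'(s'))$ belongs to $\mathcal D_t(s,a,z)$, so the expectation in (9) is at least $gz+G(z)$. Now (7) and (8) prove (9) with $\eta=1$.

**Step 2: a single mode.** Let $\pi_j$ be the policy started in mode $j$, and write $g_a=g_t(s,a,j)$. Its first action satisfies $\ell_j\pi_j(a)=\tilde\pi(a|s)g_a$. This also holds when $\ell_j=0$, since then both sides vanish.

Let $\tau_{a,s'}$ be the continuation of $\tau$ after $(a,s')$. Conditioning on the first transition gives

$$
\begin{aligned}
\ell_j\bar\rho_t(\pi_j,\tau)+C_t(\tau)
=\sum_a\tilde\pi(a|s)\Big\{\eta g_a+\mathbb E_{s'\sim\tau(\cdot|s,a)}\big[&g_aR(s,a,s')+c(s,a,s')\\
&+g_a\bar\rho_{t+1}(\pi[t+1,s',g_a],\tau_{a,s'})+C_{t+1}(\tau_{a,s'})\big]\Big\}.
\end{aligned}
$$

By induction, the last two terms in the bracket sum to at least $V_{t+1}(s',g_a)$. Applying (9) to each action yields

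$$\ell_j\bar\rho_t(\pi_j,\tau)+C_t(\tau)\ge W_t(s,j)+\ell_j\,j.\tag{10}$$

The ceiling in (2) adds at most $\eta$ at each step. Backward induction therefore shows that the fallback policy satisfies

$$\bar\rho_t(\pi_\bot,\tau)\ge u.\tag{11}$$

**Step 3: the lottery over modes.** If $\ell=0$, then (10) with $j=M(T-t)$ gives (6).

If $\ell>\ell_u$, add $\ell-\ell_u$ times (11) to (10) with $j=u$. The left side becomes that of (6). The right side becomes $W_t(s,u)+\ell u\ge V_t(s,\ell)$.

Otherwise $\ell=\alpha\ell_j+(1-\alpha)\ell_{j+1}$. By (4) and (5),

$$W_t(s,j)+\ell_j\,j=W_t(s,j+1)+\ell_j(j+1).$$

Add $\alpha$ times (10) for $j$ to $1-\alpha$ times (10) for $j+1$. The left side again becomes that of (6). The right side becomes $W_t(s,j+1)+\ell(j+1)\ge V_t(s,\ell)$. $\square$

*Proof of Theorem 1.* Lemma 1 proves the feasibility statement. Applied to an optimal solution, it gives $\tau^*\in\Xi$ with $\max_\pi\rho(\pi,\tau^*)\le v^*$.

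Write the moment constraint as $\kappa(x)=\xi$ with $\xi\in\mathcal C$. Linear programming duality supplies a multiplier $\omega$ for this equation such that

$$v^*=\min_{m,x}\Big\{\sum_{s,y}y\,m_1(s,y)+\omega\cdot\kappa(x)\Big\}-\max_{\xi\in\mathcal C}\omega\cdot\xi,\tag{12}$$

where the minimum is subject to the other constraints of (3).

Choose initial promises attaining $V_1(s,1)$, and choose the minimizers in (4) thereafter. The resulting $(m,x)$ is a candidate for the minimum in (12), with value $\sum_sp_1(s)V_1(s,1)$. Hence, for every $\tau\in\Xi$, Lemma 2 gives

$$\rho(\pi^*,\tau)+\eta(T-1)\ \ge\ \sum_sp_1(s)V_1(s,1)-\omega\cdot\kappa(\tilde\pi,\tau)\ \ge\ v^*.$$

The middle inequality of the theorem follows by comparing both sides with $\rho(\pi^*,\tau^*)$.

It remains to bound the running time. Program (3) and its dual have polynomial size, so they can be solved exactly in polynomial time. Algorithm 1 needs (4) at polynomially many integer arguments. Each is a linear program whose feasible set does not depend on $W$. We can therefore choose basic minimizers whose bit lengths are bounded by one fixed polynomial.

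Let $D$ be the product of the denominators in these minimizers, in $\tilde\pi$, and in $c$. It has polynomial bit length. Every computed value in (4) has magnitude at most $T\|c\|_\infty$ and denominator dividing $D^{2T}$. Thus all numbers have polynomial bit length. The memory bound follows from $|Y_t(s)|\le M(T-1)+1$. $\square$

## A.2 Proof of Corollary 1

Multiply $R$ and $M$ by $\lceil T/\varepsilon\rceil$ and apply Theorem 1. The set $\Xi$ is unchanged, and the error in the original units is below $\varepsilon$.

For baseline regret, subtract $\sum\tilde\pi(a|s)x_t(s,y,a,s',y')R(s,a,s')$ from the objective of (3). For the dynamics constructed in Lemma 1, this sum equals $\rho(\tilde\pi,\tau)$, which gives the upper bound. For the lower bound, subtract the same sum inside the minimum in (12) and apply Lemma 2 with $c=\omega\cdot\phi-R$. $\square$

## A.3 Proofs of Theorems 2(a) and 3(a)

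We reduce from quantified 3-CNF satisfiability. Take a formula with variables $z_1,\dots,z_r$, the first existential, and clauses $C_1,\dots,C_J$. Let $q_1,\dots,q_J$ be the first $J$ primes.

**A product game.** There are $n=r+J$ rounds, each selecting an option that carries a factor.

- In round $i\le r$, the owner of $z_i$ selects $o\in\{0,1\}$. Its factor is the product of those $q_k$ for which $z_i=o$ satisfies $C_k$.
- In round $r+k$, the existential player selects $o\in\{1,2,3\}$. Its factor is $q_k^{-o}$.

Let $\Lambda$ be the product of the selected factors. By unique factorization, the existential player can force $\Lambda=1$ exactly when the formula is true.

**The decision process.** Level 0 contains the start state. Level $i\in\{1,\dots,n\}$ contains a state $(i,o)$ for each option, carrying its factor, and an escape state $(i,\mathsf e)$. The start and escape states have factor 1. There is also an absorbing end state. The actions are $0$, $1$, and *stop*, and $T=n+2$.

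Stopping leads to the end state, as does every action at level $n$. After a bit $a\in\{0,1\}$ at a lower level, the allowed successors are as follows.

- From the start, every state of level 1 is allowed.
- From $(i,\mathsf e)$, only $(i+1,\mathsf e)$ is allowed.
- From an option state $(i,o)$, only $(i+1,a)$ is allowed if round $i+1$ is universal. Otherwise every option state of level $i+1$ is allowed.

The feature $\phi$ is 1 when a bit is played at level $n$, and 0 otherwise.

Set $\gamma=\frac12(q_1\cdots q_J)^{-3}$ and $\theta=\gamma^{n+1}$. At a state with factor $f$, policy $\pi^{\pm}$ plays each bit with probability $\gamma f^{\pm1}/2$ and stops otherwise. Both policies are uniform at the end state. They have full support, and all numbers have polynomial bit length.

Let $\Pr^\circ$ and $\mathbb E^\circ$ refer to running admissible dynamics $\tau$ with independent fair bits as actions. Comparing path probabilities gives $\kappa(\pi^\pm,\tau)=\theta\,\mathbb E^\circ[\Lambda^{\pm1}]$. Since $\Lambda+\Lambda^{-1}\ge2$,

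$$\kappa(\pi^+,\tau)+\kappa(\pi^-,\tau)\ge2\theta,\quad\text{with equality iff }\Pr\nolimits^\circ(\Lambda=1)=1.\tag{13}$$

We use three facts.

1. Always escaping gives $\Lambda=1$.
2. If the formula is true, a winning strategy gives $\Lambda=1$ without ever escaping.
3. If the formula is false, $\Pr^\circ(\Lambda=1)=1$ forces escape with probability one.

For the third fact, suppose some first transition of positive probability avoids escape. Fix it. At each later existential round, play bit 0 and select any successor of positive probability. This defines an existential strategy all of whose plays have positive probability under $\Pr^\circ$. It therefore forces $\Lambda=1$, a contradiction.

*Proof of Theorem 2(a).* Use reference $\pi^+$ with the constraint $\kappa(\pi^+,\tau)=\theta$, which is feasible by the first fact. Let the reward be $\phi$, plus 1 on entering $(1,\mathsf e)$. Then

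$$\rho(\pi^-,\tau)=\kappa(\pi^-,\tau)+\gamma\Pr\nolimits^\circ(\text{escape}).$$

By (13), this is at least $\theta$ on $\Xi$. Equality holds exactly when $\Lambda=1$ almost surely and escape never occurs. The set $\Xi$ is compact, so the minimum is at most $\theta$ exactly when the formula is true. $\square$

*Proof of Theorem 3(a).* Use both references, with $\kappa(\pi^\pm,\tau)=\theta$. By (13), the feasible dynamics are those with $\Lambda=1$ almost surely. Give reward 1 for stopping at the start, 2 for entering $(1,\mathsf e)$, and 0 otherwise.

Suppose a policy initially stops with probability $\sigma$. Its worst-case return is $\sigma$ if the formula is true and $2-\sigma$ if it is false. A $1/3$-optimal policy thus has $\sigma\ge2/3$ in the first case and $\sigma\le1/3$ in the second. $\square$

**Removing the successor restrictions.** Add a second feature that indicates a disallowed transition, and constrain its expectation to zero. The references have full support, so this excludes such transitions at every history that any policy can reach. Both reductions therefore hold with $\mathcal P_{s,a}=\Delta_{\mathcal S}$.

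## A.4 Proof of Theorem 2(b)

Given positive integers $w_1,\dots,w_n$ and an integer $b\ge0$, counting the bit vectors with $X=\sum_iw_ia_i\le b$ is the #P-hard knapsack counting problem. Put $L=\sum_iw_i$.

Use a deterministic chain with two actions and a uniform reference. At step $i\le n$, action $a_i$ earns $w_ia_i$. In one final step, nature chooses between reward $L$ with feature 1 and reward 0 with feature 0. Constrain the feature expectation to equal $\theta\in[0,1]$. A second feature enforces the chain, as in A.3.

Dynamics amount to a probability $h(\mathbf a)$ of the final reward for each action sequence, subject to $\mathbb E h=\theta$ under uniform actions. By the saddle point of Theorem 1, the robust value is

$$\min_{h:\,\mathbb Eh=\theta}\ \max_{\mathbf a}\{X(\mathbf a)+Lh(\mathbf a)\}.$$

This is at most $L+b$ exactly when

$$\theta\le F(b):=\mathbb E\min\{1,(L+b-X)/L\}=1-\mathbb E(X-b)^+/L.$$

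Since $F(b)$ is a multiple of $1/(2^nL)$, binary search over $\theta$ finds it with polynomially many value computations. Finally, $L(F(b+1)-F(b))=\Pr(X>b)$, which determines the count. $\square$

## A.5 Proof of Theorem 3(b)

Assume $\varepsilon\le1$, and let $\pi_0$ be the uniform policy. With $w_{k,t}=\prod_{i\le t}|\mathcal A|\,\tilde\pi_k(A_i|S_i)$, we have

$$\kappa(\tilde\pi_k,\tau)=\mathbb E_{\pi_0,\tau}\sum_t w_{k,t}\,\phi(S_t,A_t,S_{t+1}),\qquad \mathbb E_{\pi_0,\tau}[w_{k,t}]=1.$$

Put $\delta=\varepsilon/(2T^2)$. Round each positive $\tilde\pi_k(a|s)$ down to an integer power of $1-\delta$, and let $\hat w_{k,t}$ be the resulting weights. Then $(1-T\delta)w_{k,t}\le\hat w_{k,t}\le w_{k,t}$. Replacing $w$ by $\hat w$ thus changes each moment by at most $T^2\delta=\varepsilon/2$, for every $\tau$.

Let $\hat\Xi$ constrain the modified moments with slack $\beta+\varepsilon/2$. Then

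$$\Xi_\beta\subseteq\hat\Xi\subseteq\Xi_{\beta+\varepsilon}.$$

Each $\hat w_{k,t}$ is zero or is determined by $t$ and an integer exponent of at most $T\lceil\ln(1/p_{\min})/\delta\rceil$. Here $p_{\min}$ is the least positive reference probability. For fixed $K$, the weight vector therefore takes polynomially many values, each of polynomial bit length.

Append the time and this vector to the state, and enforce their deterministic updates through the sets $\mathcal P_{s,a}$. The reachable augmented histories correspond bijectively to the original ones. Now $\hat\Xi$ is an instance of Definition 1 with the single reference $\pi_0$ and features $(\hat w_{k,t}\phi)_{k\le K}$.

Corollary 1 gives an $\varepsilon$-optimal policy over $\hat\Xi$. The two inclusions make it an $\varepsilon$-slack solution. $\square$

## A.6 Proof of Theorem 3(c)

In stochastic satisfiability, the variables $z_1,\dots,z_n$ of a CNF formula are assigned in order. Each is set either by an existential player or by a fair coin. We use the gap theorem of Condon et al. [19]. For some constant $c_0\in(0,1)$, it is PSPACE-hard to distinguish the following cases.

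- **Yes:** some strategy satisfies every clause with probability one.
- **No:** every strategy leaves an expected fraction of at least $c_0$ of the clauses unsatisfied.

Let the clauses be $C_1,\dots,C_K$, and set $\varepsilon=c_0/10$.

**Construction.** The states are a start state, an end state, a test state at level 0, and states $(i,o)$ at levels $i=1,\dots,n$ for $o\in\{0,1\}$. The actions are $0$, $1$, and *stop*. All transitions are allowed, and $T=n+3$.

A transition taken with bit $a$ from level $i$ is *legal* if $i<n$ and it leads to some $(i+1,o)$, where $o=a$ whenever $z_{i+1}$ is random. The feature is 1 on every other transition taken with a bit from levels $0,\dots,n$, and 0 elsewhere. In particular, playing a bit at level $n$ always gives feature 1.

Reference $\tilde\pi_k$ stops at $(i,o)$ if $z_i=o$ satisfies $C_k$. At all other states it plays a fair bit. Set $\hat\kappa_k=0$ and $\beta=0$.

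At the start state, stopping earns 1. A bit earns 0 if the next state is the test state, and 2 otherwise. All other rewards vanish. The dynamics that always move to the end state belong to $\Xi_0$.

Let $\sigma$ be the initial stopping probability of an $\varepsilon$-slack solution.

**Yes case.** Nature can answer an initial bit with the test state and then follow a winning strategy, moving to the end state after a stop. Every reference stops by level $n$, so these dynamics belong to $\Xi_0$. Under them the policy earns $\sigma$. Stopping guarantees 1 under all dynamics, so $\sigma\ge1-\varepsilon\ge0.9$.

**No case.** Take $\tau\in\Xi_\varepsilon$, and let $\alpha$ be its probability of entering the test state after a fair initial bit. If $\alpha>0$, condition on that event and build a randomized strategy for the formula as follows.

Feed $\tau$ independent fair bits, and set each random variable to the corresponding bit. Set existential variables as $\tau$ does until its first transition that is not legal, and to 0 from then on. Each existential choice is independent of the bits of later random variables, so this is a valid strategy.

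Couple $\tilde\pi_k$ to the same bits and transitions. If $C_k$ ends up unsatisfied, no legally reached state makes $\tilde\pi_k$ stop. It therefore incurs feature 1, at level $n$ at the latest. Hence

$$\varepsilon\ge\kappa(\tilde\pi_k,\tau)\ge\alpha\Pr(C_k\text{ is unsatisfied}).$$

Averaging over $k$ gives $\alpha\le\varepsilon/c_0=0.1$. A fair initial bit thus guarantees at least $1.8$ over $\Xi_\varepsilon$. Under the dynamics that always move to the end state, the slack solution earns $2-\sigma$. So $2-\sigma\ge1.8-\varepsilon$, and $\sigma\le0.3$.

The value of $\sigma$ distinguishes the two cases. $\square$

# B A Simple One-Step Example

Take $T=2$, two states, $n\ge2$ actions, and a uniform reference. Entering one state gives reward 1, and entering the other gives 0. The only feature is the reward, and its expectation is constrained to equal $1-1/n$.

Against any deterministic policy, nature can give reward 0 to the chosen action and 1 to all others. Every deterministic policy therefore guarantees 0, while the uniform policy guarantees $1-1/n$. The entropy penalty of [1], with weight $1/\lambda$, changes the objective by at most $(\ln2)/\lambda$, so the gap persists for large $\lambda$.

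In program (3), the initial promises are 0 and 1. Promise 0 forces reward 0 after every action. The constraint thus requires mass at least $1-1/n$ on promise 1, and $v^*=1-1/n$. An optimal multiplier is $\omega=-1$, which gives $G_1(s,a,0)=0$ and $G_1(s,a,1)=-1$. Hence $g_1(s,a,0)=1$ for every action, and Algorithm 1 returns the uniform policy.
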